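# Residual-guided Approximate Linear Programs: Uniform Convergence at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programs (ALPs) with $N$ random basis functions compute lower bounds on the value function of a discounted-cost Markov decision process (MDP). Pakiman, Nadarajah, Soheili, and Lin bound the average error of one such program by $O(N^{-1/2})$. For their self-guided sequence of programs, they prove that an accurate and nearly feasible solution exists, which leaves open whether the computed iterates converge. We show that these iterates can stall forever with probability one. We then propose a modification with one extra variable and no tuning parameter. Its iterates are exactly feasible, increase at every state, and carry a computable error certificate. They converge uniformly, as do the costs of their greedy policies. We also determine the worst-case sampling rate. In dimension $d\ge3$, for Lipschitz basis functions, an arbitrary sampling distribution, and a weighting function with enough moments, this rate is $N^{-1/2-1/d}$. The upper bound has no logarithmic factor and a dimension-free constant.

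## 1. Introduction

Large Markov decision processes (MDPs) are commonly handled by computing a value function approximation (VFA) and acting greedily with respect to it. Approximate linear programming (Schweitzer and Seidmann 1985, de Farias and Van Roy 2003) obtains the VFA from a linear program and also delivers a lower bound on the optimal cost. The user must supply basis functions and a state-relevance distribution.

Pakiman et al. (2025, henceforth PNSL) automate both choices. Their feature-based approximate linear program (FALP) samples $N$ basis functions at random. Their self-guided FALP adds basis functions in batches and requires each VFA to dominate its predecessor. Their Theorem 1 bounds the average FALP error by $O(N^{-1/2})$. Their Theorem 2 states that, after $H$ further samples, some VFA has uniform error $O(H^{-1/2})$ and violates the guiding constraints by $O(H^{-1/2})$. Since the algorithm cannot select a VFA that violates its constraints, this result does not bound the error of the output.

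We first sharpen the sampling bound. We bound the error in terms of the tail of the weighting function that represents the value function, with no condition on the sampling distribution. For a state space of dimension $d\ge3$, the rate is $N^{-1/2-1/d}$ when a moment of order $p>2d/(d-2)$ is finite, and $N^{-(1-1/p)}$ when $1<p<2d/(d-2)$. Under the assumptions of PNSL with a convex parameter set, it is $N^{-1/2-1/(d+1)}\sqrt{\ln N}$. None of these exponents can be improved.

We next show that near feasibility cannot be upgraded to a guarantee for self-guided FALP. For every batch size, there is a two-action MDP with Fourier basis functions on which all iterates equal zero, although the value function is positive almost everywhere.

Our main result removes this failure. *Residual-guided FALP* keeps its VFA a margin below the value function. Each iteration raises the VFA, at all states, by the largest possible fraction of its Bellman residual, and releases margin in proportion to this fraction. The error at every state then stays between the margin and twice the margin. Moreover, the margin contracts geometrically until it is comparable to the best uniform error available from the sampled basis functions. The new sampling rates therefore apply to the computed VFAs and to their greedy policies.

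### 1.1. Novelty and Contributions

The closest work is PNSL, whose theorem numbers we take from the October 2021 arXiv version. Their $N^{-1/2}$ rate remains the one used for ALPs with random bases (e.g., Soheili et al. 2026). We know of no earlier convergence theorem or counterexample for the self-guided iterates.

Uniform error has been pursued in other ways. Guestrin et al. (2001) use max-norm projections, with guarantees that depend on the projection errors of intermediate functions. Relaxed dynamic programming (Lincoln and Rantzer 2006) keeps each iterate between two perturbed Bellman updates. Petrik and Zilberstein (2011) minimize the uniform Bellman residual through a bilinear program. We borrow from these works the idea of comparing a VFA with a Bellman update. Our comparison is one-sided, so each step is a linear program and only the optimal value function needs to be approximable. Unlike weight-selection methods (e.g., Li et al. 2026), our scheme needs no state-relevance distribution.

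Uniform approximation by random bases originates with Rahimi and Recht (2008), and Chen et al. (2023) study weighting functions in $L^p$. Faster rates are known with more structure. Bach (2017) uses optimized sampling distributions. Liu et al. (2025) obtain the $L^2$ rate $(N/\ln N)^{-1/2-3/(2d)}$ for ReLU functions sampled uniformly from a sphere. Ming and Yu (2026) obtain spectral rates for Fourier bases and smooth targets. We do not improve these specialized rates. Our bound holds in the uniform norm for all Lipschitz bases and all sampling distributions, and it is exact in order over this class.

Its proof draws on partial coloring (Spencer 1985), which yields fast uniform rates when basis functions can be selected (Matoušek 1996, Siegel 2023). Smirnov and Vershynin (2025, 2026) show that discarding or moving a few random points lowers their discrepancy. We cannot move points, so we average the required correction into a new target function and approximate that target with fresh samples. The bound for convex parameter sets uses the known device of applying Monte Carlo sampling to a local residual (Makovoz 1996, Leluc et al. 2025, He et al. 2026).

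### 1.2. Organization of Paper

Section 2 describes the setting. Section 3 treats FALP, and §4 treats guided models. Extensions and conclusions follow in §5 and §6. The electronic companion contains all proofs.

## 2. Linear Programs with Random Basis Functions

We describe the MDP in §2.1 and the models of PNSL in §2.2.

### 2.1. Background

The MDP has a compact state space $\mathcal S\subset\mathbb R^d$ with $D:=\max_{s\in\mathcal S}\|s\|_2>0$, action sets $\mathcal A_s$, costs $c(s,a)$, and discount factor $\gamma\in[0,1)$. Let $\mathrm{PC}(s,\pi)$ be the expected discounted cost of policy $\pi$ from state $s$, and let $V^*$ be the optimal value function. The Bellman operator is
$$TV(s):=\inf_{a\in\mathcal A_s}\big\{c(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]\big\}.$$
It is monotone, and $T(V+t)=TV+\gamma t$ for constants $t$. Inequalities between functions are understood at every state. A policy is *greedy* for $V$ if it attains the infimum at every state.

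**Assumption 1.** Costs lie in a bounded interval $[\underline c,\bar c]$. The function $V^*$ is continuous, satisfies $TV^*=V^*$, and has a greedy policy $\pi^*$.

This assumption holds throughout. We write $P_*$ for the transition kernel of $\pi^*$, and $\mathcal F$ for the set of continuous functions satisfying the ALP constraints $V\le TV$.

### 2.2. Models and Existing Guarantees

Let $\varphi:\mathbb R\to\mathbb R$ be $L$-Lipschitz. For $\theta=(b,w)\in\mathbb R\times\mathbb R^d$, set $\varphi(s;\theta):=\varphi(b+w^\top s)$. Draw $\theta^1,\theta^2,\dots$ independently from a distribution $\rho$ with support $\Theta$, and define
$$\mathcal W_N:=\operatorname{span}\{1,\varphi(\cdot;\theta^1),\dots,\varphi(\cdot;\theta^N)\},\qquad \Delta_N:=\min_{V\in\mathcal W_N}\|V^*-V\|_\infty,\qquad \varepsilon_N:=\frac{2\Delta_N}{1-\gamma}.$$

Given a state-relevance distribution $\nu$, FALP maximizes $\mathbb E_\nu[V]$ over $\mathcal F\cap\mathcal W_N$. We denote a solution by $V_N^{\rm FA}$. Self-guided FALP with batch size $B$ starts from $V_1^{\rm SG}=V_B^{\rm FA}$ and computes
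$$V_k^{\rm SG}\in\arg\max\big\{\mathbb E_\nu[V]:\ V\in\mathcal F\cap\mathcal W_{kB},\ V\ge V^{\rm SG}_{k-1}\big\}.\tag{1}$$
Like PNSL, we assume that these maxima are attained. We write $\|V\|_{1,\nu}:=\mathbb E_\nu|V|$. For functions of $\theta$, $\|\cdot\|_p$ is the $L^p(\rho)$ norm.

**Assumption 2.** There are a constant $\beta_0^*$ and a weighting function $g$ such that
$$V^*(s)=\beta_0^*+\int g(\theta)\varphi(s;\theta)\,\rho(\mathrm d\theta),\qquad s\in\mathcal S.$$
The integral converges absolutely, and $G(\theta):=|g(\theta)|\,\|w\|_2$ is $\rho$-integrable.

PNSL further require that $\|g\|_2<\infty$, that $\rho$ has a finite second moment and a density of at least $\underline\rho>0$ on $\Theta$, and that $|\varphi|\le1$ and $\varphi(0)=0$. They also require the basis to be *universal*, meaning that such integrals are dense in $C(\mathcal S)$. Their Theorem 1 states that, with probability at least $1-\delta$,
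$$\|V^*-V_N^{\rm FA}\|_{1,\nu}\le\frac{2\|g\|_2}{(1-\gamma)\underline\rho\sqrt N}\Big(5(1+D)L\sqrt{\mathbb E_\rho\|\theta\|_2^2}+\sqrt{2\ln(1/\delta)}\Big).\tag{2}$$

Proposition 1 shows that $\varepsilon_N$ is the worst-case FALP error up to a factor of $\gamma$. Part (i) is the argument of de Farias and Van Roy (2003).

**Proposition 1.**

(i) *Every $V\in\mathcal F$ satisfies $V\le V^*$. Some $U_N\in\mathcal F\cap\mathcal W_N$ satisfies $U_N\ge V^*-\varepsilon_N$. Hence $\|V^*-V_N^{\rm FA}\|_{1,\nu}\le\varepsilon_N$.*

(ii) *Every continuous $f$ is the value function of an MDP in which all $V\in\mathcal F\cap\mathcal W_N$ satisfy $V\le V^*-\gamma\varepsilon_N$, for every $N$ and every sample.*

## 3. Feature-based Approximate Linear Program

We bound the sampling error in §3.1 and give lower bounds in §3.2.

### 3.1. Error Bounds

Fix $r\in(1/2,1)$ with $r\le1/2+1/d$. For $d\ge3$, we take $r=1/2+1/d$. Theorem 1 uses the function
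$$\Psi(x):=\int_0^\infty\min\big\{\rho(G>t),\ \rho(G>t)^{1-r}x^{-r}\big\}\,\mathrm dt,\qquad x>0.$$
This function is nonincreasing, equals $\|G\|_1$ for $x\le1$, and satisfies $\Psi(x/2)\le2\Psi(x)$.

**Theorem 1.** *Suppose Assumption 2 holds. Let $\delta\in(0,1)$ and $\ell:=\lceil\ln(1/\delta)\rceil$.*

(i) *For every $\rho$ and $N\ge1$, with probability at least $1-\delta$,*
$$\Delta_N\le C_r\,LD\,\Psi(N/\ell).$$
*The constant $C_r$ depends only on $r$ and is bounded by an absolute constant when $d\ge3$.*

(ii) *Suppose $\Theta$ is a convex body on which $\rho$ has a density of at least $\underline\rho>0$. Let $\bar\theta:=\max_{\Theta}\|\theta\|_2$ and $v:=\underline\rho\operatorname{vol}(\Theta)$. For $N\ge2\ell$, with probability at least $1-\delta$,*
$$\Delta_N\le C\,L(1+D)\,\bar\theta\,\|g\|_2\,\frac{\sqrt{d\ln(2N)}}{v^{1/(d+1)}}\Big(\frac{\ell}{N}\Big)^{\frac12+\frac1{d+1}},$$
*where $C$ is an absolute constant.*

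*On the same events, $\|V^*-V_N^{\rm FA}\|_{1,\nu}$ is at most $2/(1-\gamma)$ times the stated bound.*

**Corollary 1.** *Let $p_*:=1/(1-r)$, which equals $2d/(d-2)$ for $d\ge3$. Suppose $\|G\|_p<\infty$.*

(i) *If $p_*<p\le\infty$, then $\Psi(x)\le(1-p_*/p)^{-1}\|G\|_p\,x^{-r}$.*

(ii) *If $1<p<p_*$, then $\Psi(x)\le\big(\frac{p_*}{p_*-p}+\frac1{p-1}\big)\|G\|_p\,x^{-(1-1/p)}$. Moreover, $\Psi(x)=o(x^{-(1-1/p)})$ as $x\to\infty$.*

For example, if $G$ is bounded and $d\ge3$, then with probability at least $1-\delta$,
$$\|V^*-V_N^{\rm FA}\|_{1,\nu}\le\frac{C\,LD\,\|G\|_\infty}{1-\gamma}\Big(\frac{\ell}{N}\Big)^{\frac12+\frac1d}$$
for an absolute constant $C$. No density bound is needed, so Gaussian, spherical, and discrete sampling distributions are covered.

Extra moments are not needed to improve the order of (2). Under the assumptions of PNSL with bounded $\Theta$, Corollary 1(ii) with $p=2$ gives the rate $o(N^{-1/2})$. If $\Theta$ is also convex, Theorem 1(ii) gives a polynomial improvement. Our constants are large and have not been optimized.

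### 3.2. Lower Bounds

Theorem 2 applies to every method that returns a VFA in $\mathcal W_N$ satisfying the ALP constraints.

**Theorem 2.** *For each $d$ there is $c_d>0$ with the following property. For every $N\ge1$, every $\gamma$, and each choice of $E$ below, there is an instance with $E>0$ in which, with probability at least $1/2$,*
$$V\le V^*-\frac{c_d\,\gamma}{1-\gamma}\,E\qquad\text{for all }V\in\mathcal F\cap\mathcal W_N.$$

(i) $E=\|G\|_\infty N^{-1/2-1/d}$.

(ii) *$E=\max\{\|G\|_pN^{-(1-1/p)},\ \|g\|_2N^{-1/2-1/(d+1)}\}$, for any $p\in[1,\infty)$.*

*These instances satisfy Assumptions 1 and 2 and the further requirements of PNSL, with $L=1$ and $\rho$ uniform on a convex body. The sets $\mathcal S$ and $\Theta$ depend only on $d$ and the choice of (i) or (ii).*

For $d\ge3$, both power laws in Corollary 1 therefore have the exact worst-case order in $N$. Theorem 1(ii) is exact up to $\sqrt{\ln N}$. As usual in minimax statements, the instance depends on $N$. In part (i), one function $\varphi$ can serve for all $N$ at the cost of a factor $\ln^2(2N)$.

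## 4. Guided Feature-based Approximate Linear Programs

We examine self-guided FALP in §4.1, introduce residual-guided FALP in §4.2, and comment on implementation in §4.3.

### 4.1. Self-guided FALP

Once a self-guided iterate touches $V^*$, every later iterate must agree with $V^*$ on the contact set. These equalities can prevent all further progress.

**Theorem 3.** *Let $\mathcal S=[0,1]^2$, let $\nu$ be uniform, let $\varphi=\sin$, and let $\rho$ be uniform on $[-\pi,\pi]\times[-1,1]^2$. For every $B\ge1$ and $\gamma\in(0,1)$, there is a two-action MDP satisfying Assumptions 1 and 2, with bounded $g$, such that $V^*>0$ almost everywhere and, with probability one,*
$$V_k^{\rm SG}\equiv0\qquad\text{for all }k\ge1.$$
*Every greedy policy for these iterates has cost $\frac{2-\gamma}{2-2\gamma}V^*(s)$ from each state $s$.*

On this instance, unguided FALP converges by Theorem 1. Theorem 3 does not contradict Theorem 2 of PNSL. It shows that the constraint violation allowed there is essential. The failure disappears when the optimal policy spreads its mass over $\nu$ from every state.

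**Proposition 2.** *Suppose that $\gamma^tP_*^t(s,\cdot)\ge\kappa\,\nu(\cdot)$ for some $t\ge1$, some $\kappa>0$, and all $s$. Then $\|V^*-V_k^{\rm SG}\|_{1,\nu}\le\varepsilon_{kB}/\kappa$ for all $k\ge1$.*

PNSL observe in their electronic companion that a positive gap between an iterate and $V^*$ permits progress. Proposition 2 derives such a gap from the dynamics. The next model creates one in every MDP.

### 4.2. Residual-guided FALP

Let $\alpha:=(1-\gamma)/2$. Iteration $k$ receives a VFA $V_{k-1}$ and a margin $\eta_{k-1}$, which define the residual
$$R_{k-1}:=TV_{k-1}-V_{k-1}-(1-\gamma)\eta_{k-1}.$$
It solves the following program, which is linear in $\lambda$ and the basis function weights:
$$\max_{V\in\mathcal W_{kB},\ \lambda\in[0,1]}\ \lambda$$
subject to
$$V(s)-\gamma\,\mathbb E[V(s')\mid s,a]\le c(s,a)-(1-\gamma)(1-\alpha\lambda)\eta_{k-1},\qquad s\in\mathcal S,\ a\in\mathcal A_s,\tag{3}$$
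$$V(s)\ge V_{k-1}(s)+\lambda R_{k-1}(s),\qquad s\in\mathcal S.\tag{4}$$
The residual is always nonnegative, so (3) and (4) tighten the two constraint families in (1).

> **Algorithm 1: Residual-guided FALP**
>
> **Receive:** batch size $B$, basis $(\varphi,\rho)$, cost bounds $\underline c$ and $\bar c$, and iteration limit $Q$.
>
> **Initialize:** $\eta_0=(\bar c-\underline c)/(1-\gamma)$ and $V_0\equiv\underline c/(1-\gamma)-\eta_0$.
>
> **For** $k=1,\dots,Q$:
> 1. Sample $B$ more basis functions.
> 2. Compute any maximizer $(V_k,\lambda_k)$ of $\lambda$ subject to (3) and (4).
> 3. Set $\eta_k=(1-\alpha\lambda_k)\eta_{k-1}$.
>
> **Return:** $V_Q$ and $\eta_Q$.

Theorem 4 holds for every realization of the samples and does not need Assumption 2.

**Theorem 4.** *For every $k\ge1$, the following hold.*

(i) *The program at iteration $k$ has an optimal solution, $V_k\in\mathcal F$, and $V_k\ge V_{k-1}$.*

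(ii) *We have $V_k+\eta_k\le V^*\le V_k+2\eta_k$. Every greedy policy $\pi_k$ for $V_k$ satisfies*
$$\mathrm{PC}(s,\pi_k)-V^*(s)\le\frac{\gamma\,\eta_k}{1-\gamma},\qquad s\in\mathcal S.$$

(iii) *For every $j\in\{1,\dots,k\}$,*
$$\eta_k\le\max\Big\{\Big(\frac{1+\gamma}2\Big)^{k-j+1}\eta_0,\ \frac{4\Delta_{jB}}{(1-\gamma)^2}\Big\}.$$

**Corollary 2.** *If the basis is universal, then $\eta_k\to0$ almost surely. Under Assumption 2, for each $N=kB$, with probability at least $1-\delta$,*
$$\|V^*-V_k\|_\infty\le2\eta_k\le\max\Big\{2\Big(\frac{1+\gamma}2\Big)^{k/2}\eta_0,\ \frac{16\,C_rLD}{(1-\gamma)^2}\,\Psi(N/\ell)\Big\}.$$

Fix $B$ and $\gamma$, and suppose $d\ge3$ and $\|G\|_p<\infty$ for some $p>2d/(d-2)$. The uniform VFA error and the policy optimality gap are then both $O(N^{-1/2-1/d})$. The VFA rate is optimal by Theorem 2.

Compared with Theorem 2 of PNSL, this guarantee concerns the computed VFA, has no constraint violation, has a faster rate, and extends to policies. The price is a geometrically decaying start-up term and one more factor of $1/(1-\gamma)$. Because Theorem 4(iii) is stated in terms of $\Delta_N$, it also transfers Theorem 1(ii), and any sharper uniform bound for a particular basis, to the iterates.

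### 4.3. Implementation Guidelines

Each program has one more variable than (1), and its constraints are indexed by the same states and actions. The value $R_{k-1}(s)$ is the smallest slack at state $s$ in the previous constraints (3), so evaluating it costs as much as finding a greedy action. Stopping when $2\eta_k$ falls below a tolerance certifies that tolerance at all states. A state-relevance distribution may be used to break ties. Like the main theorems of PNSL, our results concern programs with all constraints enforced.

## 5. Extensions

The additional factor of $1/(1-\gamma)$ can be traded for lookahead whenever the iterates of $T$ are well defined. Set $\widetilde V_k:=V_k+\eta_k$, and replace $R_k$ by $T^m\widetilde V_k-\widetilde V_k$ and $\alpha$ by $(1-\gamma^m)/2$. Inequality (EC.3) then holds with $T^m$ in place of $T$, and the same proof gives parts (i) and (ii) of Theorem 4 together with
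$$\eta_k\le\max\big\{(1-\alpha)^{k-j+1}\eta_0,\ \varepsilon_{jB}/\alpha\big\}.$$
For $m\ge1/(1-\gamma)$, the second term is at most $7\Delta_{jB}/(1-\gamma)$. This matches the dependence on $1-\gamma$ in Proposition 1(ii).

The upper bounds use no property of $\mathcal S$ beyond compactness. They therefore cover finite and mixed state spaces.

## 6. Conclusions

Requiring each VFA to dominate its predecessor does not ensure convergence. Tying the required increase to the Bellman residual, and releasing a margin only as progress is made, yields monotone iterates with certified uniform error and asymptotically optimal greedy policies. With random bases, these iterates attain the optimal worst-case sampling rate. We leave open the effect of constraint sampling on the certificate, whether one-step residuals can achieve a factor of $1/(1-\gamma)$, and whether the logarithm in Theorem 1(ii) is necessary.

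# Electronic Companion

We use four published facts. The first is due to Royen (2014), and the others can be found in Boucheron et al. (2013).

- **Gaussian correlation.** The standard Gaussian measure of a finite intersection of closed, convex, origin-symmetric sets is at least the product of their measures.
- **Sudakov–Fernique.** If centered continuous Gaussian processes on a compact set satisfy $\mathbb E(Z_x-Z_y)^2\le\mathbb E(Z'_x-Z'_y)^2$ for all $x,y$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
- **Bounded differences.** If a function $f$ of $M$ independent variables changes by at most 1 when one variable changes, then $\Pr(f\le\mathbb Ef-t)\le e^{-2t^2/M}$ for $t\ge0$.
- **Finite maximal inequality.** For $K$ functions bounded in absolute value by $\bar H$, the expected maximal absolute deviation of their averages over $m$ independent samples from their means is at most $2\|\bar H\|_2\sqrt{2\ln(2K)/m}$.

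## EC.1. Proofs of Statements in §2

**Proof of Proposition 1.** *Part (i).* Let $V\in\mathcal F$. Subtracting its constraint at the action $\pi^*(s)$ from the optimality equation gives
$$V^*-V\ge\gamma P_*(V^*-V).\tag{EC.1}$$
Thus $\min(V^*-V)\ge\gamma\min(V^*-V)$, so $V\le V^*$.

Let $\hat V$ attain $\Delta_N$. Then $T\hat V\ge V^*-\gamma\Delta_N\ge\hat V-(1+\gamma)\Delta_N$. Hence $U_N:=\hat V-\frac{1+\gamma}{1-\gamma}\Delta_N$ belongs to $\mathcal F$, and $U_N\ge V^*-\varepsilon_N$. The FALP bound follows from $\mathbb E_\nu[V_N^{\rm FA}]\ge\mathbb E_\nu[U_N]$.

*Part (ii).* Let $\mathcal A_s=\mathcal S$, let action $a$ move the system to state $a$, and set $c(s,a)=f(s)-\gamma f(a)$. Discounted costs telescope, so $V^*=f$. For $V\in\mathcal F\cap\mathcal W_N$ and $e:=f-V$, the constraints give $\min e\ge\gamma\max e$. Since $\mathcal W_N$ contains the constants,
$$(1-\gamma)\min e\ge\gamma(\max e-\min e)\ge2\gamma\Delta_N.\qquad\square$$

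## EC.2. Proofs of Statements in §3

Theorem 1(i) requires three lemmas. Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$, and let $\|\cdot\|$ be the uniform norm on $\mathbb B$. Let $\mathcal X$ consist of the functions $x\mapsto\phi(u^\top x)$ with $\|u\|_2\le1$, $\phi$ 1-Lipschitz, and $\phi(0)=0$. This set contains zero, is closed under negation, and has elements of norm at most one.

Lemma EC.1 adapts the chaining argument of Talagrand (1993). We stop the chain at one scale and use Gaussian comparison below that scale, which keeps the constants free of $d$.

**Lemma EC.1.** *Let $X_1,\dots,X_M\in\mathcal X$ and $Z:=\sum_iz_iX_i$, where the $z_i$ are independent standard normal variables. For every real $n\ge1$,*
$$\Pr\big(\|Z\|\le48\sqrt M\,n^{-1/d}\big)\ge e^{-5n}.$$

*Proof.* By the volume bound for coverings, $\mathbb B$ has $(3\cdot2^{-j})$-nets $\mathcal N_j$ with $|\mathcal N_j|\le2^{jd}$ and $\mathcal N_0=\{0\}$. Let $J:=\lfloor(\log_2n)/d\rfloor$. Then $2^{-J}\le2n^{-1/d}$, and $|\mathcal N_j|\le n2^{j-J}$ for $j\le J$.

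Write $X_i(x)=\phi_i(u_i^\top x)$. The increment variances of $Z$ are at most those of $x\mapsto\sum_iz_iu_i^\top x$. For $t\in\mathcal N_J$, let $\mathbb B_t:=\{x\in\mathbb B:\|x-t\|_2\le3\cdot2^{-J}\}$. Sudakov–Fernique and symmetry give
$$\mathbb E\sup_{x\in\mathbb B_t}|Z(x)-Z(t)|\le2\cdot3\cdot2^{-J}\,\mathbb E\Big\|\sum_iz_iu_i\Big\|_2\le6\sqrt M\,2^{-J}.$$
By Markov's inequality, the event that this supremum is at most $12\sqrt M\,2^{-J}$ has probability at least $1/2$.

For $1\le j\le J$ and $t\in\mathcal N_j$, choose a parent $t^-\in\mathcal N_{j-1}$ within distance $6\cdot2^{-j}$. The standard deviation of $Z(t)-Z(t^-)$ is at most $6\sqrt M\,2^{-j}$. Since $\Pr(|z_1|\le y)\ge y/2$ for $y\in[0,1]$, the event
$$|Z(t)-Z(t^-)|\le6\sqrt M\,2^{-j}4^{j-J}$$
has probability at least $2^{-2(J-j)-1}$.

All these events are closed, convex, and symmetric in $z$. By Gaussian correlation, they hold together with probability at least
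$$2^{-n-n\sum_{i\ge0}(2i+1)2^{-i}}=2^{-7n}\ge e^{-5n}.$$
On their intersection, following parents to $Z(0)=0$ gives $\|Z\|\le(12+12)\sqrt M\,2^{-J}\le48\sqrt M\,n^{-1/d}$. $\square$

Lemma EC.2 shows that changing a small fraction of random signs makes the signed sum small. Its packing step follows Kuelbs and Li (1993).

**Lemma EC.2.** *Let $\mu\in(0,1]$ and $C_1:=4032\mu^{-2}$. Let $Y_i=X_i-X_i'$ with $X_i,X_i'\in\mathcal X$ for $i\le M$. There is a map $\zeta:\{\pm1\}^M\to\{0,1,2\}^M$ such that*
$$\Big\|\sum_i(1-\zeta_i(\xi))\,\xi_iY_i\Big\|\le C_1M^{1-r}\quad\text{for all }\xi,$$
*and $\mathbb E\sum_i\zeta_i(\xi)\le\mu M$ when $\xi$ is uniform.*

*Proof.* Let $n:=\mu^2M/21$. It suffices to bound the norm by $192Mn^{-r}$. If $n<1$, take $\zeta=0$.

Otherwise, define the seminorm $\|y\|_*:=\|\sum_iy_iY_i\|$, and set $\varrho:=96\sqrt M\,n^{-1/d}$ and $\tau:=\sqrt{M/n}$. By Lemma EC.1 and Gaussian correlation, $K:=\{y:\|y\|_*\le\varrho\}$ has Gaussian measure at least $e^{-10n}$.

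Take a maximal set $\mathcal P\subseteq\{\pm1\}^M$ whose pairwise $\|\cdot\|_*$-distances exceed $2\tau\varrho$. The sets $y/\tau+K$, $y\in\mathcal P$, are disjoint. Translating a symmetric set by $x$ multiplies its Gaussian measure by at least $e^{-\|x\|_2^2/2}$, because $\cosh\ge1$. Since $\|y/\tau\|_2^2=n$, we obtain $|\mathcal P|\le e^{21n/2}$.

By maximality, the balls of radius $2\tau\varrho$ around $\mathcal P$ cover $\{\pm1\}^M$. One of them contains a set $\mathcal C$ of sign vectors with uniform probability at least $e^{-21n/2}$. Let $f(\xi)$ be the Hamming distance from $\xi$ to $\mathcal C$. Bounded differences gives
$$e^{-21n/2}\le\Pr(f=0)\le e^{-2(\mathbb Ef)^2/M},$$
so $\mathbb Ef\le\mu M/2$.

Let $y,y'\in\mathcal C$ be nearest in Hamming distance to $\xi$ and $-\xi$, respectively. Set
$$\zeta_i(\xi):=\mathbf 1\{y_i\ne\xi_i\}+\mathbf 1\{y_i'\ne-\xi_i\}.$$
Then $\mathbb E\sum_i\zeta_i=2\,\mathbb Ef\le\mu M$ and $(1-\zeta_i)\xi_i=(y_i-y_i')/2$. Finally,
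$$\|(y-y')/2\|_*\le2\tau\varrho=192Mn^{-1/2-1/d}\le192Mn^{-r}.\qquad\square$$

Define $X_\theta\in\mathcal X$ by
$$X_\theta(x):=\frac{\varphi(b+Dw^\top x)-\varphi(b)}{LD\|w\|_2},$$
with $X_\theta:=0$ if $w=0$. For integrable $h$, let $F_h:=\int hX_\theta\,\mathrm d\rho$. Let $\mathcal E_N(h)$ be the expected uniform distance from $F_h$ to $\operatorname{span}\{X_{\theta^1},\dots,X_{\theta^N}\}$. This quantity is nonincreasing in $N$ and at most $\|h\|_1$.

**Lemma EC.3.** *Let $\mu:=8^{-1/(1-r)}$ and $C_2:=8C_1$. For bounded $h$ and $N\ge1$,*
$$\mathcal E_N(h)\le2C_2\,\|h\|_\infty^r\|h\|_1^{1-r}N^{-r}.$$

*Proof.* By monotonicity, it suffices to prove the bound with $C_2$ in place of $2C_2$ when $N$ is a power of two. The case $N=1$ follows from $\mathcal E_1(h)\le\|h\|_1$. Assume the bound for $m$ and all bounded functions. By homogeneity, let $\|h\|_\infty=1$, and put $a:=\|h\|_1$.

*Step (i): Pair the sample with an independent copy.* A *marked sample* is a pair $\omega=(\theta,\sigma)$, where $\theta\sim\rho$ and $\sigma$ equals $\operatorname{sign}h(\theta)$ with probability $|h(\theta)|$ and zero otherwise. Put $X(\omega):=\sigma X_\theta\in\mathcal X$. Then $\mathbb EX(\omega)=F_h$ and $\Pr(\sigma\ne0)=a$.

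For $i\le m$, draw marked samples $\omega_i^{+1},\omega_i^{-1}$ and uniform signs $\xi_i$, all independently. Set
$$\omega_i=(\theta_i,\sigma_i):=\omega_i^{-\xi_i},\qquad\omega_i'=(\theta_i',\sigma_i'):=\omega_i^{\xi_i}.$$
These are again marked samples, and the $3m$ variables $\omega_i,\omega_i',\xi_i$ are independent.

Let $I$ index the pairs with at least one nonzero mark, so that $\mathbb E|I|\le2ma$. Conditionally on all $\omega_i^{\pm1}$, apply Lemma EC.2 to $Y_i=X(\omega_i^{+1})-X(\omega_i^{-1})$, $i\in I$, and set $\zeta_i=0$ outside $I$. There are finitely many candidate maps $\zeta$, so choosing the first admissible one is measurable. Define
$$A:=\frac1m\sum_{i=1}^m(1-\zeta_i)\big(X(\omega_i')-X(\omega_i)\big).$$
Since $X(\omega_i')-X(\omega_i)$ equals $\xi_iY_i$ on $I$ and zero elsewhere, Jensen's inequality gives
$$\mathbb E\|A\|\le\frac{C_1(2ma)^{1-r}}m\le2C_1a^{1-r}m^{-r},\qquad\mathbb E\sum_i\zeta_i\le2\mu ma.\tag{EC.2}$$

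*Step (ii): Average out the copy.* Let $\boldsymbol\omega:=(\omega_1,\dots,\omega_m)$ and
$$h'(\theta):=\frac1m\sum_{i=1}^m\mathbb E[\zeta_i\sigma_i'\mid\boldsymbol\omega,\ \theta_i'=\theta].$$
Then $\|h'\|_\infty\le2$, and $\mathbb E\|h'\|_1\le2\mu a$ by (EC.2). Each $\theta_i'$ has law $\rho$ and is independent of $\boldsymbol\omega$. Therefore
$$F_h=F_{h'}+\frac1m\sum_{i=1}^m\mathbb E[1-\zeta_i\mid\boldsymbol\omega]\,\sigma_iX_{\theta_i}+\mathbb E[A\mid\boldsymbol\omega].$$
The middle term lies in the span of $X_{\theta_1},\dots,X_{\theta_m}$.

*Step (iii): Recurse.* Use $\theta_1,\dots,\theta_m$ as the first half of the sample, and approximate $F_{h'}$ with an independent second half. The induction hypothesis, applied conditionally on $\boldsymbol\omega$, and Jensen's inequality yield
$$\mathcal E_{2m}(h)\le2C_1a^{1-r}m^{-r}+C_22^r(2\mu a)^{1-r}m^{-r}=\frac{C_2}2a^{1-r}m^{-r}\le C_2a^{1-r}(2m)^{-r}.\qquad\square$$

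**Proof of Theorem 1.** *Part (i).* Let $h(\theta):=g(\theta)\|w\|_2$. Then $V^*(s)-LD\,F_h(s/D)$ is constant on $\mathcal S$, so $\mathbb E\Delta_N\le LD\,\mathcal E_N(h)$.

Write $h=\int_0^\infty h_t\,\mathrm dt$ with $h_t:=\operatorname{sign}(h)\mathbf 1\{G>t\}$. Distance to a subspace is a continuous seminorm. Lemma EC.3 and the bound $\mathcal E_N(h_t)\le\rho(G>t)$ thus give
$$\mathbb E\Delta_N\le LD\int_0^\infty\mathcal E_N(h_t)\,\mathrm dt\le2C_2LD\,\Psi(N).$$

If $N<\ell$, then $\Delta_N\le LD\|G\|_1=LD\,\Psi(N/\ell)$. Otherwise, form $\ell$ disjoint blocks of $\lfloor N/\ell\rfloor\ge N/(2\ell)$ samples. By Markov's inequality, the approximation error of a block exceeds $e$ times its mean with probability at most $1/e$. The blocks are independent, and $\Delta_N$ is at most their smallest error. This proves the claim with $C_r:=4eC_2$. For $d\ge3$, we have $r\le5/6$ and $\mu\ge8^{-6}$, so $C_r$ is bounded by an absolute constant.

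*Part (ii).* Consider $2m$ samples, and let $\hat\theta$ denote the point nearest to $\theta$ among the first $m$, with ties broken by index. For $\theta\in\Theta$ and $\tau\in[0,1]$, the set $\theta+\tau(\Theta-\theta)$ lies in $\Theta$, is within distance $2\bar\theta\tau$ of $\theta$, and has probability at least $v\tau^{d+1}$. Hence
$$\mathbb E\|\theta-\hat\theta\|_2^2\le4\bar\theta^2\int_0^\infty2\tau e^{-mv\tau^{d+1}}\mathrm d\tau\le4\bar\theta^2(mv)^{-2/(d+1)}.$$

Put $H(s;\theta):=g(\theta)[\varphi(s;\theta)-\varphi(s;\hat\theta)]$. The function
$$\beta_0^*+\int g(\theta)\varphi(\cdot;\hat\theta)\,\rho(\mathrm d\theta)+\frac1m\sum_{i=m+1}^{2m}H(\cdot;\theta^i)$$
belongs to $\mathcal W_{2m}$. It differs from $V^*$ by the deviation of the last average from its mean, conditional on the first $m$ samples.

We have $|H(s;\theta)|\le L(1+D)|g(\theta)|\,\|\theta-\hat\theta\|_2$, and $H(\cdot;\theta)$ is $2L\bar\theta|g(\theta)|$-Lipschitz. Apply the finite maximal inequality conditionally, on a $(D/m)$-net of $\mathcal S$ with at most $(3m)^d$ points. Averaging over the first $m$ samples gives
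$$\mathbb E\Delta_{2m}\le4L(1+D)\bar\theta\|g\|_2\,(mv)^{-1/(d+1)}\sqrt{\frac{2\ln(2(3m)^d)}m}+\frac{4LD\bar\theta\|g\|_1}m.$$
Since $v\le1$, the second term is at most the first. The block argument with $m=\lfloor N/(2\ell)\rfloor\ge N/(4\ell)$ proves part (ii). The FALP bounds follow from Proposition 1(i). $\square$

**Proof of Corollary 1.** By homogeneity, let $\|G\|_p=1$. The case $p=\infty$ is immediate. Otherwise, $\rho(G>t)\le\min\{1,t^{-p}\}$. Part (i) follows from
$$\Psi(x)\le x^{-r}\Big(1+\int_1^\infty t^{-p/p_*}\mathrm dt\Big).$$
For part (ii), set $q_x(y):=x\,\rho(G>x^{1/p}y)\le y^{-p}$. Substituting $t=x^{1/p}y$ gives
$$x^{1-1/p}\Psi(x)=\int_0^\infty\min\{q_x(y),q_x(y)^{1/p_*}\}\,\mathrm dy\le\int_0^1y^{-p/p_*}\mathrm dy+\int_1^\infty y^{-p}\mathrm dy.$$
Since $G\in L^p$, we have $q_x(y)\to0$ for each $y>0$. Dominated convergence gives the last claim. $\square$

**Proof of Theorem 2.** By Proposition 1(ii), it suffices to construct targets with $\Delta_N\ge c_dE$ with probability at least $1/2$. The constant $c_d$ may change between occurrences.

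*Part (i).* Let $\mathcal S=[-\pi,\pi]^d$, $\Theta=[-\pi,\pi]\times[0,1]^d$, $K=\lceil(4N+4)^{1/d}\rceil$, and $\varphi(y)=\sin(Ky)/K$. For signs $\sigma_k$ indexed by $k\in\{1,\dots,K\}^d$, set $g(b,w)=\sigma_k\sin(Kb)$ when $Kw\in\prod_j[k_j-1,k_j)$. Then $\|G\|_\infty\le\sqrt d$. Integrating over $b$ and then $w$ gives the target
$$f_\sigma=2^{-3/2}K^{-d-1}\,\psi\sum_k\sigma_ke_k,$$
where
$$\psi(s):=\prod_j\frac{\sin(s_j/2)}{s_j/2}\ge(2/\pi)^d,\qquad e_k(s):=\sqrt2\cos\Big(\sum_j(k_j-\tfrac12)s_j\Big).$$
The $e_k$ are orthonormal under the uniform distribution on $\mathcal S$.

Fix the sample, and let $\Pi$ be the orthogonal projection onto $\{V/\psi:V\in\mathcal W_N\}$. For uniform random signs,
$$\mathbb E\Big\|\Pi\sum_k\sigma_ke_k\Big\|_{L^2}^2=\sum_k\|\Pi e_k\|_{L^2}^2\le N+1\le K^d/4.$$
With probability at least $1/2$ over the signs, the squared distance of $\sum_k\sigma_ke_k$ from this subspace is therefore at least $K^d/2$. In that case,
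$$\Delta_N\ge\tfrac14(2/\pi)^dK^{-d/2-1}\ge c_dN^{-1/2-1/d}.$$
By Fubini's theorem, some fixed $\sigma$ achieves this with probability at least $1/2$ over the sample.

The basis is universal, because a measure on $\mathcal S$ that annihilates it has an entire Fourier transform vanishing on an open set. To use a single function for all $N$, take $\varphi(y)=\sum_{j\ge1}j^{-2}2^{-j-1}\sin(2^jy)$ and round $K$ up to a power $2^j$. Integration over $b$ removes all other terms and multiplies $f_\sigma$ by $1/(2j^2)$.

*Part (ii).* Let $\mathcal S=\mathbb B$, $\Theta=\{(b,w):2\|w\|_2\le b\le1\}$, $\tau=\frac12(2N)^{-1/(d+1)}$, and $\varphi(y)=\min\{|y|,\tau\}$. Parameters near $(\tau,0)$ produce every ReLU ridge function up to scaling and an additive constant, so the basis is universal.

Since $b/2\le b+w^\top s\le3b/2$, a basis function is constant when $b\ge2\tau$. Moreover, $\rho(b<2\tau)=(2\tau)^{d+1}=1/(2N)$. Thus $\mathcal W_N$ consists of constants with probability at least $1/2$.

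Let $g$ be the indicator of $\Theta':=\{\theta\in\Theta:b\le2\tau/3,\ w_1\ge0\}$. On this set, $\varphi(s;\theta)=b+w^\top s$. Comparing the target at $s=\pm(1,0,\dots,0)$ and scaling the integral shows that, on the above event,
$$\Delta_N\ge\int_{\Theta'}w_1\,\mathrm d\rho=c_d\,\tau/N.$$
The claim follows from $\|G\|_p\le\tau N^{-1/p}$ and $\|g\|_2\le N^{-1/2}$. $\square$

## EC.3. Proofs of Statements in §4

**Proof of Theorem 3.** *Step (i): A derivative bound.* For $V\in\mathcal W_B$ and fixed $s_2$, the section $y(t):=V(t,s_2)$ solves
$$\partial_t\prod_{i=1}^B(\partial_t^2+\omega_i^2)\,y=0,\qquad\omega_i:=w_1^i\in[-1,1].$$
Consider all $\omega\in[-1,1]^B$ and all initial data on the unit sphere of $\mathbb R^{2B+1}$. On this compact set, the ratio $\int_0^1|y'|\big/\int_0^1|y|$ has a positive denominator and is continuous. By homogeneity, there is a constant $C_B$ such that $\int_0^1|y'|\le C_B\int_0^1|y|$ for every solution. Fix an integer $J\ge4C_B$.

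*Step (ii): The MDP.* Let $\chi$ be a nonzero real Schwartz function on $\mathbb R^2$ whose Fourier transform is supported in $[-\frac12,\frac12]^2$. Define
$$f(s):=\chi(s)^2\prod_{j=0}^{J-1}(s_1-j/J)^2.$$
This function is nonnegative, analytic, and nonzero, so it is positive almost everywhere. Its Fourier transform is bounded and supported in $[-1,1]^2$. Hence
$$f(s)=\int_{[-1,1]^2}\big[a_1(w)\cos(w^\top s)+a_2(w)\sin(w^\top s)\big]\,\mathrm dw$$
for bounded real functions $a_1,a_2$. It follows that $f$ has the representation in Assumption 2 with $g(b,w)=8[a_1(w)\sin b+a_2(w)\cos b]$.

The action *reset* costs $f(s)$ and moves to the origin, where $f=0$. The action *stay* costs $(1-\gamma/2)f(s)$ and leaves the state unchanged. Then $Tf=\min\{f,(1+\gamma/2)f\}=f$, so $V^*=f$. Costs are nonnegative, so $0\in\mathcal F$.

*Step (iii): The first iterate.* Every $V\in\mathcal F\cap\mathcal W_B$ satisfies $V\le f$. Each section $y$ is thus nonpositive at the points $j/J$, $0\le j<J$. On $[j/J,(j+1)/J]$, its positive part $y_+$ is at most the integral of $|y'|$ over that interval. Therefore
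$$\int_0^1y_+\le\frac1J\int_0^1|y'|\le\frac14\int_0^1|y|.$$
Since $y=2y_+-|y|$, integrating over $s_2$ gives $\mathbb E_\nu[V]\le-\frac12\|V\|_{1,\nu}$. The zero function is thus the unique optimal VFA.

*Step (iv): Later iterates.* Suppose $V_{k-1}^{\rm SG}=0$. A feasible $V=\beta_0+\sum_i\beta_i\varphi(\cdot;\theta^i)$ in (1) satisfies $0\le V\le f$. Setting $s_1=0$ gives
$$\beta_0+\sum_{i=1}^{kB}\beta_i\sin(b^i+w_2^is_2)=0,\qquad s_2\in[0,1].$$
Almost surely, the numbers $|w_2^i|$, $i\ge1$, are distinct and nonzero. Linear independence of exponentials then forces $\beta=0$, so $V_k^{\rm SG}=0$.

A greedy policy for zero chooses *stay* wherever $f>0$ and incurs no cost from states where $f=0$. Its total cost is $(1-\gamma/2)f/(1-\gamma)$. $\square$

**Proof of Proposition 2.** Let $e_k:=V^*-V_k^{\rm SG}\ge0$. Iterating (EC.1) gives $e_k\ge\kappa\,\mathbb E_\nu[e_k]$. Since $\kappa\le1$, Proposition 1(i) covers $k=1$.

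Let $k\ge2$. If $\kappa\,\mathbb E_\nu[e_{k-1}]\ge\varepsilon_{kB}$, then $U_{kB}\ge V^*-\varepsilon_{kB}\ge V_{k-1}^{\rm SG}$. So $U_{kB}$ is feasible in (1), and $\mathbb E_\nu[e_k]\le\varepsilon_{kB}$. Otherwise, $\mathbb E_\nu[e_k]\le\mathbb E_\nu[e_{k-1}]<\varepsilon_{kB}/\kappa$. $\square$

**Proof of Theorem 4.** Let $\widetilde V_k:=V_k+\eta_k$, so that $R_k=T\widetilde V_k-\widetilde V_k$. Constraints (3) state that $V+(1-\alpha\lambda)\eta_{k-1}\in\mathcal F$. We prove by induction that
$$\widetilde V_k\in\mathcal F\qquad\text{and}\qquad V^*-\eta_k\le\widetilde V_k\le V^*.$$
This holds for $\widetilde V_0\equiv\underline c/(1-\gamma)$, because $V^*\le\bar c/(1-\gamma)$. Assume it for $k-1$. Applying $T$ and using $\gamma=1-2\alpha$ gives
$$\max\big\{\widetilde V_{k-1},\ V^*-(1-2\alpha)\eta_{k-1}\big\}\le T\widetilde V_{k-1}\le V^*.\tag{EC.3}$$

*Part (i).* The pair $(V_{k-1},0)$ is feasible. Since $R_{k-1}\ge0$ and $\eta_{k-1}\ge0$, every feasible $V$ belongs to $\mathcal F$ and satisfies $V_{k-1}\le V\le V^*$. The feasible set is thus closed and bounded in the finite-dimensional space $\mathcal W_{kB}\times\mathbb R$, so a maximizer exists.

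*Part (ii).* Constraints (3) give $\widetilde V_k\in\mathcal F$, and hence $\widetilde V_k\le V^*$. By (4), the induction hypothesis, and (EC.3),
$$\begin{aligned}V_k&\ge(1-\lambda_k)\widetilde V_{k-1}+\lambda_kT\widetilde V_{k-1}-\eta_{k-1}\\&\ge V^*-\big[(1-\lambda_k)+\lambda_k(1-2\alpha)+1\big]\eta_{k-1}=V^*-2\eta_k.\end{aligned}$$
This completes the induction.

The policy $\pi_k$ is also greedy for $\widetilde V_k$. Its one-step cost operator $T_{\pi_k}$ therefore satisfies
$$T_{\pi_k}V^*\le T_{\pi_k}\widetilde V_k+\gamma\eta_k=T\widetilde V_k+\gamma\eta_k\le V^*+\gamma\eta_k.$$
Iterating yields $\mathrm{PC}(\cdot,\pi_k)=\lim_nT_{\pi_k}^nV^*\le V^*+\gamma\eta_k/(1-\gamma)$.

*Part (iii).* Suppose that $\varepsilon_{iB}\le\alpha\eta_{i-1}$ at some iteration $i$. Then $V:=U_{iB}-(1-\alpha)\eta_{i-1}$ satisfies (3) with $\lambda=1$. It also satisfies (4), because (EC.3) gives
$$V\ge V^*-\eta_{i-1}\ge T\widetilde V_{i-1}-\eta_{i-1}=V_{i-1}+R_{i-1}.$$
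Hence $\lambda_i=1$ and $\eta_i=(1-\alpha)\eta_{i-1}$.

If this condition holds for all $i\in\{j,\dots,k\}$, then $\eta_k\le(1-\alpha)^{k-j+1}\eta_0$. Otherwise, for some such $i$,
$$\eta_k\le\eta_{i-1}<\frac{\varepsilon_{iB}}\alpha\le\frac{\varepsilon_{jB}}\alpha=\frac{4\Delta_{jB}}{(1-\gamma)^2}.\qquad\square$$

**Proof of Corollary 2.** Take $j=\lceil k/2\rceil$ in Theorem 4(iii), so that $k-j+1\ge k/2$ and $jB\ge N/2$.

The samples are almost surely dense in $\Theta$, and $\theta\mapsto\varphi(\cdot;\theta)$ is continuous in the uniform norm. Universality therefore implies $\Delta_N\to0$ almost surely, which gives the first claim.

The second claim follows from Theorem 1(i), applied to $jB$ samples, and the inequality $\Psi(jB/\ell)\le2\Psi(N/\ell)$. $\square$
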